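\documentclass[runningheads]{llncs}
\usepackage{fullpage}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\def\ZZ{\mathbb{Z}}
\def\BA{\mathbf{A}}\def\BB{\mathbf{B}}\def\BC{\mathbf{C}}\def\BE{\mathbf{E}}
\def\BG{\mathbf{G}}\def\BI{\mathbf{I}}\def\BK{\mathbf{K}}\def\BM{\mathbf{M}}
\def\BP{\mathbf{P}}\def\BS{\mathbf{S}}\def\BU{\mathbf{U}}\def\BX{\mathbf{X}}
\def\BY{\mathbf{Y}}\def\BZ{\mathbf{Z}}
\def\hS{\widehat{\mathbf{S}}}
\def\ba{\mathbf{a}}\def\bb{\mathbf{b}}\def\bc{\mathbf{c}}\def\br{\mathbf{r}}
\def\bs{\mathbf{s}}\def\bx{\mathbf{x}}
\def\cO{\mathcal{O}}\def\cZ{\mathcal{Z}}
\def\eps{\varepsilon}
\def\Enc{\mathsf{Enc}}\def\CMux{\mathsf{CMux}}\def\Route{\mathsf{Route}}
\def\Refresh{\mathsf{Refresh}}\def\Eval{\mathsf{Eval}}\def\acc{\mathsf{acc}}
\def\nxt{\mathsf{next}}\def\ctl{\mathsf{ctl}}\def\val{\mathsf{val}}
\def\pos{\mathsf{pos}}

\begin{document}
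\title{Leveled Fully Homomorphic Encryption from Plain LWE\\
with Overhead $n^{\eps}$ on Wide Circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{ }
\institute{}
\maketitle

\begin{abstract}
Fully homomorphic encryption (FHE) can evaluate wide circuits almost as fast,
asymptotically, as they can be evaluated in the clear. The known ways to do so
rely on polynomial rings. With plain learning with errors (LWE) in dimension~$n$,
they give way to schemes that spend $\Omega(n)$ operations per gate, even on
packed ciphertexts.

Bae, Cheon, Hanrot, Park and Stehl\'e showed that encrypted matrix products
reduce to cleartext ones. We show that cleartext matrix multiplication can carry
a general encrypted computation, and replace the ring.

For every $\eps>0$, we build a leveled FHE scheme from plain LWE in dimension~$n$
with modulus~$n^5$. It evaluates a Boolean circuit $C$ of depth~$d$ in time
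$O((|C|+dn^c)\,n^\eps\log^3|C|)$, where $c$ depends only on~$\eps$. The overhead
is thus $n^\eps$, up to logarithmic factors, once the average width reaches~$n^c$.
A circular security assumption removes the bound on the depth. The main step is a
bootstrapping algorithm in which the Alman--Vassilevska Williams data structure
for thin matrix products makes decryption local. The constant $c$ is very large,
and the result is asymptotic only.
\end{abstract}

\noindent\textbf{Keywords:} Homomorphic encryption, learning with errors,
amortized bootstrapping, rectangular matrix multiplication.

\section{Introduction}

This work is about the \emph{overhead} of fully homomorphic
encryption~\cite{Gen09}: the time needed to evaluate a circuit on encrypted
inputs, divided by the size of the circuit. We measure it against the dimension
$n$ of the underlying lattice problem, which governs the security level. One would
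like a scheme to have the following three properties.
\begin{itemize}
\item[$\bullet$] \textbf{Low overhead.} A ciphertext has at least $n$ bits, so an
overhead below $n$ requires processing many gates together. Gentry, Halevi and
Smart~\cite{GHS12} reached polylogarithmic overhead for wide circuits, under the
Ring-LWE assumption.
\item[$\bullet$] \textbf{Unstructured lattices.} FHE can be based on plain
LWE~\cite{BV11,GSW13}, and hence on worst-case problems for arbitrary
lattices~\cite{Reg09}.
\item[$\bullet$] \textbf{Polynomial modulus.} A polynomial ratio between modulus
and noise corresponds to polynomial approximation factors in these problems. It is
achieved in~\cite{BV14,AP14}.
\end{itemize}
The first two properties have been at odds. Plain LWE ciphertexts can be
packed~\cite{PVW08}, and the slots can be multiplied in
parallel~\cite{BGH13,HAO15}. But with $r$ slots, these methods handle objects with
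at least $(n+r)^2$ entries, so each slot costs $\Omega(n)$ for every choice
of~$r$. We know of no earlier FHE scheme from plain LWE with overhead $o(n)$.

\subsection{From cleartext linear algebra to general circuits}

Bae, Cheon, Hanrot, Park and Stehl\'e~\cite{BCHPS}, building on~\cite{LZ22}, write
a collection of ciphertexts as a single matrix identity
\begin{equation}\label{eq:format}
\BS\cdot\BA+\BB\ \approx\ \Delta\cdot\BM \bmod q\enspace,
\end{equation}
where $\BS$ is secret, $\BA$ and $\BB$ are public, and $\BM$ is the message. They
deduce that a large encrypted matrix product costs a few cleartext products. Their
methods concern linear algebra, and they use Ring-LWE for the processing that
surrounds the cleartext products.

Equation~\eqref{eq:format} also makes sense for an unstructured~$\BS$. In the
shared-$a$ format of~\cite{BCHPS}, the matrix $\BS$ can be very tall, and
decryption is then a \emph{thin} matrix product. We ask whether algorithms for
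cleartext matrix products can bring low overhead to arbitrary circuits, without
any ring.

\subsection{Contributions}

We obtain the three properties together, with overhead $n^\eps$. Circuits have
arbitrary gates of fan-in two and unbounded fan-out, and $|C|$ counts inputs,
gates and outputs.

\begin{theorem}\label{th:main}
Let $n$ be a power of two, let $q=n^5$, and let $\chi$ be an efficiently
samplable distribution on $\ZZ\cap[-n,n]$. For every $\eps>0$ there are a
constant~$c$ and a leveled public-key FHE scheme with the following properties,
for all sufficiently large~$n$.
\begin{itemize}
\item[$\bullet$] It is IND-CPA secure under the $\mathrm{LWE}_{n,q,\chi}$
assumption. Key generation for depth~$d$ and the security reduction take time
polynomial in $n$ and~$d$.
\item[$\bullet$] It evaluates every Boolean circuit $C$ of depth at most $d$ and
size at most $2^n$, without error, in
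\[
O\bigl((|C|+d\,n^c)\cdot n^\eps\cdot\log^3|C|\bigr)
\]
word operations.
\item[$\bullet$] A fresh or evaluated encryption of $M$ bits has $O((M+n)\log n)$
bits. Encryption and decryption take $O((M+n^c)\,n^\eps)$ word operations.
\end{itemize}
\end{theorem}

The LWE parameters do not depend on~$\eps$. When $\chi$ is a rounded Gaussian of
width $2\sqrt n$, truncated to $[-n,n]$, the assumption follows from the quantum
worst-case hardness of GapSVP or SIVP with factor
$\widetilde O(n^{5.5})$~\cite{Reg09,PRS17}.

The bound is not a matter of rescaling parameters. Any FHE scheme has overhead
$|C|^\eps$ if its dimension is a small enough power of~$|C|$. Here the overhead is
a small power of the dimension itself: a gate takes far less time than reading one
LWE sample. Table~\ref{tab:comparison} compares with earlier schemes.

\begin{table}
\centering
\begin{tabular}{|c|c|c|c|}
\hline
Reference & Assumption & Modulus & Amortized time per gate\\ \hline
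\cite{GHS12,AP13} & Ring-LWE & quasi-polynomial & $\mathrm{polylog}(n)$\\ \hline
\cite{MS18,GPL23,LW23} & Ring-LWE & polynomial & $\Omega(n)$\\ \hline
\cite{BGH13} & LWE & super-polynomial & $\Omega(n)$\\ \hline
\cite{BV14,AP14,HAO15} & LWE & polynomial & $\Omega(n)$\\ \hline
Theorem~\ref{th:main} & LWE & $n^5$ & $n^\eps$\\ \hline
\end{tabular}
\caption{Overhead on sufficiently wide circuits of polynomial size, bootstrapping
included.}
\label{tab:comparison}
\end{table}

\paragraph{The algorithms.}
Our central algorithm, $\Refresh$, bootstraps a long array of packed LWE
ciphertexts in amortized time $n^\eps$ per slot. It also applies a public function
to each slot, and this function may differ from slot to slot
(Theorem~\ref{th:refresh}). Circuit evaluation is built on it in
Section~\ref{sse:circuits}.

\paragraph{Technical tools.}
We use two facts about cleartext products. The first is the theorem of Lotti and
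Romani~\cite{LR83} that one matrix can be applied to sufficiently many vectors in
almost linear time. The second is the data structure of Alman and Vassilevska
Williams~\cite{AV26} for the entries of a thin product. We prove both in the form
we need, and claim no novelty for them. What is new is their use for
bootstrapping: the second rewrites decryption so that the first can evaluate it
homomorphically.

\paragraph{Limitations.}
Our choices make $c$ an iterated exponential in $1/\eps$, and the degree of the
polynomial bounding the key size is similarly large. The scheme is not practical,
and it brings nothing for narrow circuits. We do not reach polylogarithmic
overhead. Keys independent of the depth need a circular security assumption
(Section~\ref{sse:scheme}).

\subsection{Technical overview}

\noindent{\bf One operation is cheap.}
A GSW encryption~\cite{GSW13} of a bit $z$ is a matrix with $2n$ rows and
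$O(n\log n)$ columns. One matrix-vector product with it selects one of two packed
ciphertexts, according to~$z$. This costs about $n$ operations per slot. If the
\emph{same} bit controls a large polynomial number of ciphertexts, we get a single
rectangular product, and the cost per slot falls to~$n^\eps$. The same holds for a
rearrangement of slots that is repeated on many arrays. Both operations only add
to the error.

\medskip\noindent{\bf What decryption should look like.}
Consider Equation~\eqref{eq:format} with $\BS$ of size $\ell\times n$ and $\BA$ of
size $n\times\ell$, where $\ell$ is a large power of~$n$. To bootstrap the
$\ell^2$ slots with the operations above, we want a list of values such that:
\begin{itemize}
\item[$\bullet$] the list is much shorter than $\ell^2$, so that we can afford to
encrypt each of its bits at a cost polynomial in~$n$, and so that a typical bit
controls many slots;
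\item[$\bullet$] each slot can be decrypted from only $n^\eps$ values of the list.
\end{itemize}
The entries of $\BS$ and $\BA$ form a short list, but a slot needs $2n$ of them.
The entries of $\BS\BA$ give one value per slot, but there are $\ell^2$ of them.

\medskip\noindent{\bf Making decryption local.}
The data structure of~\cite{AV26} stores fewer than $\ell^2$ values and recovers
any entry of $\BS\BA$ from a few of them. We use it on extremely thin products.
There, $n^\eps$ probes are compatible with a table of size $\ell^2/n^\gamma$ for
\emph{any} constant~$\gamma$. Each cell of the table is either public, or a
combination with public coefficients of at most $n^{1+\eps}$ values that depend
only on~$\BS$. We put the bits of those values in the key. Classical bootstrapping
then yields GSW encryptions of the bits of a cell in time $O(n^6)$ per bit. As the
exponent~$6$ does not depend on~$\gamma$, this cost can be made negligible.

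\medskip\noindent{\bf Bootstrapping.}
Each slot now runs a short automaton on a few bits of the table. All slots run the
same automaton, on different bits. Before each transition, we group the slots that
read the same bit, and process each group with rectangular products. The grouping
does not depend on the data, so it is the same rearrangement for all batches of
$\ell^2$ slots. At no point do we multiply two packed ciphertexts slot by slot.

\subsection{Related works}

\noindent{\bf Packed and amortized FHE.}
The packing is that of~\cite{PVW08}, applied to FHE in~\cite{BGH13,HAO15}. The
conversion of Section~\ref{sse:merge} is the recursive shared-$s$ to shared-$a$
conversion of~\cite[Algorithm~2]{BCHPS}, written for plain LWE. Evaluating
decryption as a branching program with additive error growth goes back
to~\cite{BV14,AP14,DM15}, and we use the automaton formulation
of~\cite{GINX16,CGGI16}. Reducing circuits to parallel gates and routing networks
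follows~\cite{GHS12}. The amortized algorithms of~\cite{MS18,GPL23,LW23} count
operations on ring ciphertexts. The best of them~\cite{LW23} needs
$\widetilde O(1)$ such operations per message, each taking time $\Omega(n)$.

\medskip\noindent{\bf Matrix multiplication.}
The data structure of~\cite{AV26} was designed to speed up 3SUM and all-pairs
shortest paths. It rests on an identity of Sch\"onhage~\cite{Sch81}, used earlier
by Coppersmith~\cite{Cop82}. Later work extends it to thicker
products~\cite{ANV26}, whereas we need the opposite regime. The recent bounds
of~\cite{Uzn26,ABZ26} sharpen the theorem of Lotti and Romani. We do not use them.

\section{Preliminaries}

We write $[k]=\{1,\dots,k\}$, and logarithms are in base~$2$. For a tuple $i$, the
tuple $i_{-r}$ is obtained by deleting coordinate~$r$. Throughout, $n$ is a
sufficiently large power of two, $q=n^5$ and $\kappa=\log q$. For $x\in\ZZ_q$, we
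let $x[e]$ be the bit of weight $2^e$ of its representative in $[0,q)$. Errors are
measured in the maximum norm, with centered representatives. Time is counted on a
RAM with words of $O(\log(n|C|))$ bits. Hidden constants may depend on~$\eps$.

The gadget matrix is $\BG=\BI_{2n}\otimes(1,2,\dots,2^{\kappa-1})$. Bit
decomposition is written $\BG^{-1}$, so that $\BG\cdot\BG^{-1}(\bc)=\bc$ for
$\bc\in\ZZ_q^{2n}$. We apply it to matrices column by column.

The $\mathrm{LWE}_{n,q,\chi}$ assumption~\cite{Reg09} says that polynomially many
samples $(\ba,\langle\ba,\bs\rangle+e)$ are computationally indistinguishable from
uniform. Here $\bs\in\ZZ_q^n$ is a uniform secret, each $\ba$ is uniform, and each
$e$ is drawn from~$\chi$. By a hybrid argument, the same holds for polynomially
many independent secrets sharing the vectors~$\ba$.

\section{Cleartext linear algebra}\label{sec:clear}

\subsection{One matrix and many vectors}

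The next lemma is due to Lotti and Romani~\cite{LR83}. We give a proof with
integer coefficients, so that it applies modulo~$q$. The identity is an exact
variant of those obtained from the tensor of Coppersmith and
Winograd~\cite{CW90}.

\begin{lemma}\label{le:batch}
For all constants $\eta>0$ and $a\ge1$, there is an integer $c(\eta,a)\ge 1$ with
the following property. A matrix over $\ZZ_q$ with at most $k\le n^a$ rows and
columns can be applied to any list of at least $n^{c(\eta,a)}$ vectors with
$O(kn^\eta)$ operations per vector.
\end{lemma}

\begin{proof}
Fix $p\ge2$. We first multiply a $p\times p$ matrix $M$ by $p^{2p-1}$ vectors with
$R=(p+1)^{2p}<8p^{2p}$ products of linear forms. Store the vectors in arrays
$v_r(i,j_{-r})$, for $r\in[p]$ and $i,j\in[p]^p$. A vector is specified by
$(r,i_{-r},j_{-r})$, and its entries are indexed by~$i_r$.

We now allow the index~$0$ in every coordinate. Extend $M$ by zero. Extend $v_r$
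by zero when a coordinate of $j_{-r}$ is~$0$. Extend it in $i$, one coordinate
after another, so that its sum along every coordinate of $i$ vanishes. For
$i,j\in\{0,\dots,p\}^p$, compute
\[
P(i,j)=\Bigl(\sum_{r\in[p]}M(j_r,i_r)\Bigr)\cdot
\Bigl(\sum_{r\in[p]}v_r(i,j_{-r})\Bigr)\enspace.
\]
Fix $r$ and sum over~$i_r$. For $r'\ne r$, the factor $M(j_{r'},i_{r'})$ does not
depend on~$i_r$, so its contribution vanishes. This leaves
\[
\sum_{i_r=0}^pP(i,j)=\sum_{r'\in[p]}H_{r'}\enspace,\qquad
H_{r'}=\sum_{i_r\in[p]}M(j_r,i_r)\,v_{r'}(i,j_{-r'})\enspace.
\]
For $r'\ne r$, consider the operator $H\mapsto H-H|_{j_{r'}=0}$. It kills
$H_{r'}$, which does not depend on $j_{r'}$. It fixes $H_r$, which vanishes at
$j_{r'}=0$. These operators commute, and applying all of them gives~$H_r$. This is
the product of $M$ with the vectors stored in~$v_r$.

Let $s\ge1$ be minimal with $p^s\ge k$, and take the $s$-th tensor power of this
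algorithm. It multiplies a $p^s\times p^s$ matrix by $K_0=p^{(2p-1)s}$ vectors.
Its three linear maps are Kronecker powers of fixed matrices with at most $R$ rows
and columns. Applying them one factor at a time takes
$O(sR^s)=O(s8^sp^sK_0)$ operations. Choose $p$ with $3a/\log p\le\eta/2$. Then
$s8^s=O(n^\eta)$, $p^s\le pk$ and $K_0\le(pk)^{2p}$. We take
$c(\eta,a)=\lceil2pa\rceil+1$ and process the vectors in groups of~$K_0$.\qed
\end{proof}

\subsection{Local tables for thin products}

The next lemma is a version of the data structure of Alman and Vassilevska
Williams~\cite{AV26}. The idea of its proof is theirs: in a tensor power of
Sch\"onhage's identity, compute the few terms of low order directly and store sums
of the others. We include the proof because we need an arbitrarily large
saving~$\gamma$ and a description of the cells.

\begin{lemma}\label{le:table}
For all constants $\eta\in(0,1)$ and $\gamma>0$, there is an integer $c_2\ge1$
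such that the following holds with $\ell=n^{c_2}$. There are linear forms $f_i$ in
$\BX\in\ZZ_q^{\ell\times n}$, linear forms $g_j$ in $\BY\in\ZZ_q^{n\times\ell}$,
and a table of $V\le\ell^2/n^\gamma$ cells, such that:
\begin{enumerate}
\item each cell is $0$, $1$, some $f_i(\BX)$, some $g_j(\BY)$, or a sum of at most
$n^{1+\eta}$ products $f_i(\BX)g_j(\BY)$;
\item each entry of $\BX\BY$ is a sum of $t=\lfloor n^\eta\rfloor$ products of two
cells;
\item all the values $g_j(\BY)$ can be computed with $O(\ell^2)$ operations.
\end{enumerate}
The forms and all the indices involved are independent of $\BX$ and $\BY$, and can
be computed in time polynomial in~$n$.
\end{lemma}

\begin{proof}
\emph{A constant-size identity.}
Fix $p\ge4$ and a perfect square $m\ge p^2$. For each $r\in[m]$, consider a
product of a $p^{m-1}\times(p-1)^2$ matrix by a $(p-1)^2\times p^{m-1}$ matrix.
Write $x^r_I$ for the rows of the first and $y^r_J$ for the columns of the second,
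with $I,J\in[p]^{[m]\setminus\{r\}}$. View each of them as an array indexed by
$(\alpha,\beta)\in[p-1]^2$, and extend it to $[p]^2$ by setting
\[
x(\alpha,p)=0,\quad x(p,\beta)=-\sum_{\alpha<p}x(\alpha,\beta),\qquad
y(p,\beta)=0,\quad y(\alpha,p)=-\sum_{\beta<p}y(\alpha,\beta)\enspace.
\]
Inner products are unchanged. Moreover $\sum_\alpha x(\alpha,\beta)=0$ for every
$\beta$, and $\sum_\beta y(\alpha,\beta)=0$ for every~$\alpha$. For $(i,j)$ in
$\cZ=[p]^m\times[p]^m$, define
\[
f_{(i,j)}=\sum_{r\in[m]}x^r_{i_{-r}}(i_r,j_r)\enspace,\qquad
g_{(i,j)}=\sum_{r\in[m]}y^r_{j_{-r}}(i_r,j_r)\enspace.
\]
Let $\cO$ be the set of outputs $o=(r,I,J)$ of the $m$ products. For such an $o$,
let $\cZ(o)$ consist of the $p^2$ pairs with $i_{-r}=I$ and $j_{-r}=J$. On
$\cZ(o)$, with $(\alpha,\beta)=(i_r,j_r)$, we have
\[
f_{(i,j)}=x^r_I(\alpha,\beta)+\phi(\alpha)\enspace,\qquad
g_{(i,j)}=y^r_J(\alpha,\beta)+\psi(\beta)\enspace.
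\]
Indeed, the other summands of $f_{(i,j)}$ do not involve $j_r$, and those of
$g_{(i,j)}$ do not involve~$i_r$. When we sum the products over $\cZ(o)$, the zero
sums cancel the cross terms. Put $f_o=-\sum_\alpha\phi(\alpha)$,
$g_o=\sum_\beta\psi(\beta)$ and $\Gamma(o)=\{o\}\cup\cZ(o)$. We obtain
\begin{equation}\label{eq:base}
\langle x^r_I,y^r_J\rangle=\sum_{\lambda\in\Gamma(o)}f_\lambda\,g_\lambda\enspace.
\end{equation}
Call the elements of $\cZ$ \emph{shared} letters. We have $|\cO|=mp^{2m-2}$ and
$|\cZ|=\delta|\cO|$, where $\delta=p^2/m\le1$.

\smallskip\noindent\emph{Tensor power.}
Let $s$ be minimal with $D=(p-1)^{2s}\ge n$, so that $D=O(n)$. The $s$-th tensor
power of Equation~\eqref{eq:base} computes $m^s$ independent products of size
$p^{(m-1)s}\times D\times p^{(m-1)s}$. Put $N=m^{s/2}p^{(m-1)s}$, so that
$N^2=|\cO|^s$. We take these $m^s$ products to be the $m^{s/2}\times m^{s/2}$
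blocks of one product of size $N\times D\times N$. Its entries are indexed by the
words $o\in\cO^s$, and the entry $o$ equals
\[
\sum_{\lambda\in\Gamma(o)}f_\lambda\,g_\lambda\enspace,\qquad
\Gamma(o)=\Gamma(o_1)\times\dots\times\Gamma(o_s)\enspace.
\]
Here $f_\lambda$ and $g_\lambda$ are the tensor products of the base forms, viewed
as linear forms in the left and right factors.

The \emph{order} of a word of $(\cO\cup\cZ)^s$ is its number of shared letters.
Let $h=\lceil\eta s/4\rceil$. For a word $\lambda$ of order $h$ whose last shared
letter is in position~$k$, define
\[
w_\lambda=\sum_{\lambda'}f_{\lambda'}\,g_{\lambda'}\enspace,\qquad
\lambda'\in\{\lambda_1\}\times\dots\times\{\lambda_k\}\times
\Gamma(\lambda_{k+1})\times\dots\times\Gamma(\lambda_s)\enspace.
\]
If $\lambda\in\Gamma(o)$, all these words $\lambda'$ lie in $\Gamma(o)$ and have
order at least~$h$. Conversely, a word of $\Gamma(o)$ of order at least $h$ arises
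from exactly one $\lambda\in\Gamma(o)$ of order~$h$: keep its prefix up to the
$h$-th shared letter, and complete it with the letters of~$o$. The entry $o$ is
therefore
\begin{equation}\label{eq:query}
\sum_{\substack{\lambda\in\Gamma(o)\\ \text{order}<h}}f_\lambda\cdot g_\lambda
\ +\sum_{\substack{\lambda\in\Gamma(o)\\ \text{order}=h}}w_\lambda\cdot1\enspace.
\end{equation}

\smallskip\noindent\emph{Counting.}
Choose $p$ with $\log(p-1)\ge2/\eta$, so that $2^s=O(n^{\eta/4})$. As
$p\le(p-1)^2$, we have $p^{2h}\le p^2D^{\eta/2}$. So
Equation~\eqref{eq:query} has at most $2^sp^{2h}=O(n^{3\eta/4})$ terms, and we pad
it with zeros to $t$ terms. Each $w_\lambda$ has at most
$(p^2+1)^s\le2^sD\le n^{1+\eta}$ terms. Next, choose $m$ so large that
$2\delta^{\eta/4}\le(p-1)^{-2(\gamma+1)}$. The number of words of order $h$ is then
\[
\binom sh\delta^hN^2\ \le\ (2\delta^{\eta/4})^sN^2\ \le\ N^2/n^{\gamma+1}\enspace.
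\]

\smallskip\noindent\emph{Tiling.}
Since $p$ and $m$ are constants, $N$ is polynomial in~$n$. Take $\ell\ge N$. Pad
$\BX$ and $\BY$ with zeros, and cut them into $P=\lceil\ell/N\rceil$ tiles of
sizes $N\times D$ and $D\times N$ respectively. The table contains $0$, $1$, the
$f_\lambda$ for every tile of $\BX$, the $g_\lambda$ for every tile of $\BY$, and
the $w_\lambda$ for every pair of tiles. Its size is at most
\[
2+2P\cdot2^sN^2+4\ell^2/n^{\gamma+1}\enspace.
\]
Evaluating all the $g_\lambda$ naively takes $O(P\cdot2^sN^2\cdot ND)$ operations.
This quantity and the middle term above are both $\ell\cdot n^{O(1)}$, with an
exponent that does not depend on~$\ell$. A large enough $c_2$ gives the claimed
bounds. All index sets have polynomial size and explicit descriptions.\qed
\end{proof}

\section{Formats}

\subsection{Packed LWE format}

A secret with $r$ slots is a uniform matrix $\BS\in\ZZ_q^{r\times n}$, and we put
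$\overline\BS=[\BS\,|\,\BI_r]$. A ciphertext is a vector
$\bc=(\ba,\bb)\in\ZZ_q^{n+r}$. Its \emph{phase} is
$\overline\BS\bc=\BS\ba+\bb$. The \emph{trivial} ciphertext $(\mathbf0,\bb)$ has
phase $\bb$ under every secret. For a matrix $\BM$ with $r$ rows, we write
\[
\Enc_\BS(\BM)=\begin{bmatrix}\BA\\ -\BS\BA+\BE+\BM\end{bmatrix}\enspace,
\]
where $\BA$ is uniform and the entries of $\BE$ are drawn from~$\chi$. Under LWE,
such matrices are jointly pseudorandom as long as the messages are independent
of~$\BS$.

Secrets and ciphertexts with $r=n$ are called \emph{narrow}. An \emph{array} of
length $M$ is a list of $M/n$ narrow ciphertexts under one secret. This is the
shared-$s$ format of~\cite{BCHPS}. Its slots are numbered from $0$ to $M-1$. It
\emph{holds} $\mu\in\ZZ_4^M$ \emph{with error} $\beta$ if the phase of each slot
$u$ is within $\beta$ of $\mu_u\cdot q/4$. Bits are stored as $0,1\in\ZZ_4$. A
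ciphertext with $r>n$ slots is in shared-$a$ format.

\subsection{GSW format}

Let $\BS$ be narrow. A GSW encryption of a bit $z$ with error $\beta$ is a matrix
$\BC\in\ZZ_q^{2n\times2n\kappa}$ such that
$\overline\BS\BC=z\overline\BS\BG+\BE$ and $\|\BE\|_\infty\le\beta$. A fresh one
is $\Enc_\BS(\mathbf0)+z\BG$, with error~$n$. If $z$ is public, $z\BG$ has
error~$0$. For narrow ciphertexts $\bc_0$ and $\bc_1$, define
\[
\CMux(\BC,\bc_0,\bc_1)=\bc_0+\BC\cdot\BG^{-1}(\bc_1-\bc_0)\enspace.
\]
Multiplying by $\overline\BS$ gives
\begin{equation}\label{eq:cmux}
\overline\BS\cdot\CMux(\BC,\bc_0,\bc_1)=\overline\BS\bc_z+\mathbf e\enspace,\qquad
\|\mathbf e\|_\infty\le2n\kappa\beta\enspace.
\end{equation}
The selected phase is thus copied with an additive error. Applied column by
column, $\CMux$ also selects between two GSW ciphertexts.

\section{Format conversions}

\subsection{From shared-$s$ to shared-$a$}\label{sse:merge}

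Let $\BS$ have $r\ge n$ slots and $\BS'$ have $2r$ slots. A \emph{merging key} from
$\BS$ to $\BS'$ is $\BK=\Enc_{\BS'}((\BI_2\otimes\BS)\BG)$. We merge two
ciphertexts $(\ba_0,\bb_0)$ and $(\ba_1,\bb_1)$ under $\BS$ into
\begin{equation}\label{eq:merge}
(\mathbf0,\bb_0,\bb_1)+\BK\cdot\BG^{-1}(\ba_0,\ba_1)\enspace.
\end{equation}
Under $\BS'$, the phase of the result is $(\BS\ba_0+\bb_0,\BS\ba_1+\bb_1)$, up to
an error of at most $2n^2\kappa$. The matrix $\BK$ has at most $2r\kappa$ rows and
columns. Repeating this $\log(\ell/n)$ times turns an array into ciphertexts with
$\ell$ slots.

\subsection{Moving slots}

Let $\BS$ and $\BS'$ be narrow, and let $\BU_{ij}$ be the $n\times n$ matrix whose
only nonzero entry is a $1$ in position $(i,j)$. A \emph{switching key} from $\BS$
to $\BS'$ consists of the $n^2$ matrices
$\BK_{ij}=\Enc_{\BS'}(\BU_{ij}\overline\BS\BG)$.

\begin{lemma}\label{le:route}
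Let $M$ be a multiple of $n$, and let $\pi$ be any map from $\{0,\dots,M-1\}$ to
itself. From $\pi$ and a switching key, one can compute in time polynomial in $M$
a matrix $\BP_\pi$ of size $2M\times2M\kappa$ with the following property. For
every array $(\bc_1,\dots,\bc_{M/n})$ under $\BS$,
\[
\Route_\pi(\bc_1,\dots,\bc_{M/n})
=\BP_\pi\cdot\bigl(\BG^{-1}(\bc_1),\dots,\BG^{-1}(\bc_{M/n})\bigr)
\]
is an array under $\BS'$ whose slot $u$ has the phase of input slot $\pi(u)$, up to
an error of at most $2n^3\kappa$.
\end{lemma}

\begin{proof}
The phase of $\BK_{ij}\BG^{-1}(\bc)$ is $\BU_{ij}\overline\BS\bc$, up to an error
of at most $2n^2\kappa$. Consider one output ciphertext, and suppose that its slot
$i$ must receive slot $j_i$ of $\bc_{r_i}$. We define it as the sum of the $n$
terms $\BK_{i,j_i}\BG^{-1}(\bc_{r_i})$. This has the required phase, and it is
linear in the bits of the input.\qed
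\end{proof}

\subsection{From linear forms to GSW bits}

The following is the usual bootstrapping with polynomial
error~\cite{BV14,AP14,GINX16}. We will apply it to few values, so its cost need
not be small.

\begin{lemma}\label{le:bits}
Suppose that we have fresh GSW encryptions of bits $z_1,\dots,z_M$ under one
secret, with $M\le n^{1+\eta}\kappa$ and $\eta\le1/10$. Let
$a_1,\dots,a_M\in\ZZ_q$ be public. A GSW encryption of any given bit of
$\sum_ka_kz_k\bmod q$, with error $2n^{3+\eta}\kappa^3$, can be computed with
$O(n^6)$ operations.
\end{lemma}

\begin{proof}
Column addition computes bit $i$ with a counter in $\{0,\dots,2M\}$, starting
at~$0$. For $e=0,\dots,i$, it reads $z_1,\dots,z_M$ in turn and adds $a_k[e]z_k$ to
the counter. The last transition of each column $e<i$ also halves the counter,
rounding down. The answer is the final parity. The counter is at most $M$ at the
start of a column, so it stays in range. Transitions that would leave the range
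are never reached, and we define them arbitrarily. There are at most $M\kappa$
transitions.

We evaluate this automaton backwards. For each state, we keep a GSW encryption of
the answer reached from that state. At the end of the run these answers are
public. Going back by one transition takes one $\CMux$ per state, controlled by
the bit that is read. By Equation~\eqref{eq:cmux}, the total error is at most
$M\kappa\cdot2n^2\kappa$. The cost is
$O(M\kappa\cdot M\cdot n^3\kappa^2)=O(n^6)$.\qed
\end{proof}

\section{Bootstrapping and evaluation algorithms}

\subsection{Parameters and keys}\label{sse:params}

We fix the parameters in the following order.
\begin{itemize}
\item[$\bullet$] Let $\eta=\min(\eps,1)/10$, $c_1=c(\eta,2)$ and $K_1=n^{c_1}$. A
\emph{page} is a block of $K_1$ narrow ciphertexts, that is, of $nK_1$ slots.
\item[$\bullet$] Apply Lemma~\ref{le:table} with $\gamma=c_1+7$. This defines
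$c_2$, $\ell$, $t$ and~$V$. A \emph{batch} is a block of $L=\ell^2$ slots. We have
\begin{equation}\label{eq:small}
V\kappa\cdot nK_1\le L\qquad\text{and}\qquad V\kappa\cdot n^6\le L\enspace.
\end{equation}
\item[$\bullet$] Let $T=2t\kappa^2$. Let $Q$ be the power of two with
$16t\kappa^2\le Q<32t\kappa^2$, and let $\Delta=q/Q$.
\item[$\bullet$] Let $K_2=n^{c_3}$, for an integer $c_3\ge c(\eta,2c_2+1)$. By
Lemma~\ref{le:batch}, a matrix with at most $k\le4L\kappa$ rows and columns can be
applied to $K_2$ or more vectors at cost $O(kn^\eta)$ each.
\end{itemize}
Our algorithms begin by computing the description of the table, the layouts
defined below, and $O(T)$ matrices $\BP_\pi$ on at most $2L$ slots. This takes
polynomial time, with a degree that does not depend on~$c_3$. We take $c_3$ so
large that it takes $O(K_2)$ operations, and ignore it from now on. Finally, we set
$W=LK_2=n^c$.

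Let $J=\log(\ell/n)$. A \emph{refresh key} from a narrow secret $\hS_0$ to a narrow
secret $\BS_0$ involves the list of secrets
\begin{equation}\label{eq:order}
\hS_0,\ \hS_1,\ \dots,\ \hS_J,\ \BS_T,\ \BS_{T-1},\ \dots,\ \BS_0\enspace.
\end{equation}
The intermediate ones are sampled independently. The secret $\hS_j$ has $2^jn$
slots, and the $\BS_\tau$ are narrow. The key consists of:
\begin{itemize}
\item[$\bullet$] a merging key from $\hS_{j-1}$ to $\hS_j$, for each $j\in[J]$;
\item[$\bullet$] a fresh GSW encryption under $\BS_\tau$ of each bit of each
$f_i(\hS_J)$, for each $\tau\in[T]$;
\item[$\bullet$] a switching key from $\BS_\tau$ to $\BS_{\tau-1}$, for each
$\tau\in[T]$.
\end{itemize}
It has polynomial size. In each component, the message depends only on secrets
that come before the encrypting secret in the list~\eqref{eq:order}.

\subsection{Decryption as a local automaton}\label{sse:local}

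Consider one batch under $\hS_0$, holding $\mu\in\ZZ_4^L$ with error $q/32$. After
$J$ rounds of merging, it consists of $\ell$ ciphertexts with $\ell$ slots. Let
$\BA\in\ZZ_q^{n\times\ell}$ and $\BB\in\ZZ_q^{\ell\times\ell}$ have their $a$-parts
and $b$-parts as columns. The phases are the entries of $\hS_J\BA+\BB$, and the
error is at most $q/32+2Jn^2\kappa<q/16$.

Apply Lemma~\ref{le:table} with $\BX=\hS_J$ and $\BY=\BA$. The phase of slot $u$ is
\[
b_u+\sum_{k\in[t]}w_{u,k}\,w'_{u,k}\bmod q\enspace,
\]
where $b_u$ is an entry of $\BB$, and $w_{u,k}$ and $w'_{u,k}$ are cells of the
table. We expand the cells in binary and drop the low-order part of each term:
\[
y_u=\sum_{k\in[t]}\ \sum_{0\le i,j<\kappa}w_{u,k}[i]\cdot w'_{u,k}[j]\cdot
\bigl\lfloor2^{i+j}/\Delta\bigr\rfloor\bmod Q\enspace.
\]
The phase differs from $b_u+\Delta y_u$ by less than $t\kappa^2\Delta\le q/16$.
Hence
\begin{equation}\label{eq:round}
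\mu_u=\bigl\lfloor4(b_u+\Delta y_u)/q\bigr\rceil\bmod4\enspace,
\end{equation}
where $\lfloor\cdot\rceil$ rounds to the nearest integer.

An automaton with states $\sigma=(y,\rho)\in\ZZ_Q\times\{0,1\}$ computes $y_u$ in
$T$ transitions, starting from $(0,0)$. It makes two transitions for each triple
$(k,i,j)$. The first reads $z=w_{u,k}[i]$ and moves to $(y,z)$. The second reads
$z=w'_{u,k}[j]$ and moves to $(y+\rho z\lfloor2^{i+j}/\Delta\rfloor,\rho)$. Write
$\nxt_\tau(\sigma,z)$ for the $\tau$-th transition function. It does not depend
on~$u$. Write $z_1,\dots,z_{V\kappa}$ for the bits of the table, and
$\ctl(u,\tau)$ for the index of the bit that slot $u$ reads at time~$\tau$. This
index does not depend on the data.

Let $F_u\colon\ZZ_4\to\{0,1\}$ be the public function to be applied in slot~$u$.
Define
\begin{align*}
\val_T(u,(y,\rho))&=F_u\bigl(\lfloor4(b_u+\Delta y)/q\rceil\bmod4\bigr)\enspace,\\
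\val_{\tau-1}(u,\sigma)&=\val_\tau\bigl(u,\nxt_\tau(\sigma,z_{\ctl(u,\tau)})\bigr)
\enspace.
\end{align*}
The values $\val_T$ are public. By Equation~\eqref{eq:round}, we have
$\val_0(u,(0,0))=F_u(\mu_u)$.

\subsubsection{Layouts.}
For each $\tau\in[T]$, we choose an injection $\pos_\tau$ from the $L$ slots of a
batch into $2L$ slots, such that all $u$ sent to the same page have the same
$\ctl(u,\tau)$. To build it, group the slots by $\ctl(u,\tau)$ and pad each group
to a whole number of pages. This uses at most $L+V\kappa\cdot nK_1\le2L$ slots, by
Equation~\eqref{eq:small}. The common index is the \emph{control} of the page, and
empty pages get an arbitrary control. We also put $\pos_0(u)=u$.

Let $\pi_\tau$ be any map on the $2L$ slots such that
$\pi_\tau(\pos_{\tau-1}(u))=\pos_\tau(u)$ for all~$u$. These maps are the same for
all batches.

\subsection{The $\Refresh$ algorithm}

Algorithm~\ref{alg:refresh} computes $\val_\tau$ under encryption, for
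decreasing~$\tau$. Each line is executed for all batches before the next one
starts.

\begin{algorithm}
\caption{$\Refresh$}\label{alg:refresh}
\begin{algorithmic}[1]
\REQUIRE A refresh key from $\hS_0$ to $\BS_0$.
\REQUIRE An array under $\hS_0$ holding $\mu\in\ZZ_4^M$, and functions
$F_u\colon\ZZ_4\to\{0,1\}$ for $0\le u<M$.
\ENSURE An array under $\BS_0$ holding $(F_u(\mu_u))_{0\le u<M}$.
\STATE\label{st:merge} Merge $J$ times with Equation~\eqref{eq:merge}, to obtain
$(\BA,\BB)$, and compute all the $g_j(\BA)$;
\STATE\label{st:init} for each state $\sigma$, let $\acc_\sigma$ be the trivial
array of length $2L$ with phase $\val_T(u,\sigma)\cdot q/4$ in slot $\pos_T(u)$,
and $0$ in unused slots;
\FOR{$\tau=T$ down to $1$}
\STATE\label{st:bits} for each $v\in[V\kappa]$, compute a GSW encryption $\BC_v$ of
$z_v$ under $\BS_\tau$;
\STATE\label{st:cmux} for each state $\sigma$ and each page, with control $v$, set
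$\acc'_\sigma\gets\CMux(\BC_v,\acc_{\nxt_\tau(\sigma,0)},\acc_{\nxt_\tau(\sigma,1)})$
on the ciphertexts of that page;
\STATE\label{st:route} for each state $\sigma$, set
$\acc_\sigma\gets\Route_{\pi_\tau}(\acc'_\sigma)$, switching from $\BS_\tau$ to
$\BS_{\tau-1}$;
\ENDFOR
\RETURN the first $L$ slots of $\acc_{(0,0)}$, for each batch.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:refresh}
Let $M\ge W$ be a multiple of $L$, and let the input of
Algorithm~\ref{alg:refresh} have error at most $q/32$. Then its output holds
$(F_u(\mu_u))_u$ with error at most $q/256$. The algorithm takes
$O(Mn^{\eps/2})$ operations.
\end{theorem}

\begin{proof}
\emph{Control bits.}
The cells $0$, $1$ and $g_j(\BA)$ are public, and we encrypt their bits as
$z\BG$. Every other cell is a sum of at most $n^{1+\eta}$ terms $a\cdot f_i(\hS_J)$,
where $a$ is $1$ or some $g_j(\BA)$. Expanding the $f_i(\hS_J)$ in binary writes
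the cell as a public combination of at most $n^{1+\eta}\kappa$ bits. The key
contains fresh GSW encryptions of these bits under $\BS_\tau$. So
Lemma~\ref{le:bits} implements Line~\ref{st:bits}, with error
$\beta=2n^{3+\eta}\kappa^3$.

\smallskip\noindent\emph{Correctness.}
Let $\beta'=2n\kappa\beta+2n^3\kappa$. We claim that after $T-\tau$ iterations,
each $\acc_\sigma$ is an array under $\BS_\tau$ whose slot $\pos_\tau(u)$ has phase
within $(T-\tau)\beta'$ of $\val_\tau(u,\sigma)\cdot q/4$, for every~$u$. This
holds for $\tau=T$, since the arrays are trivial.

Suppose that it holds for some $\tau\ge1$. The page containing $\pos_\tau(u)$ has
control $v=\ctl(u,\tau)$. By Equation~\eqref{eq:cmux}, slot $\pos_\tau(u)$ of
$\acc'_\sigma$ receives the phase of the same slot of
$\acc_{\nxt_\tau(\sigma,z_v)}$, with an additional error of at most
$2n\kappa\beta$. That slot encodes
$\val_\tau(u,\nxt_\tau(\sigma,z_v))=\val_{\tau-1}(u,\sigma)$. By
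Lemma~\ref{le:route}, Line~\ref{st:route} moves it to $\pos_{\tau-1}(u)$ under
$\BS_{\tau-1}$, and adds at most $2n^3\kappa$ to the error. This proves the claim.

For $\tau=0$ and $\sigma=(0,0)$, we obtain the values $F_u(\mu_u)$. The error is at
most $T\beta'=O(n^{4+2\eta}\kappa^6)$, which is below $q/256$ for large~$n$.

\smallskip\noindent\emph{Cost.}
We count operations per batch. There are at least $K_2$ batches.
\begin{itemize}
\item[$\bullet$] The merging round from $r$ to $2r$ slots applies one matrix, with
at most $2r\kappa$ rows and columns, to $L/(2r)$ vectors in each batch. By
Lemma~\ref{le:batch}, it costs $O(L\kappa n^\eta)$. The $g_j(\BA)$ cost $O(L)$.
Line~\ref{st:merge} thus costs $O(JL\kappa n^\eta)$, and Line~\ref{st:init} costs
$O(QL)$.
\item[$\bullet$] Line~\ref{st:bits} costs $O(V\kappa n^6)=O(L)$, by
Equation~\eqref{eq:small}.
\item[$\bullet$] On one page, Line~\ref{st:cmux} applies the single matrix $\BC_v$
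to $K_1$ vectors. This matrix has at most $2n\kappa\le n^2$ rows and columns, so
Lemma~\ref{le:batch} gives a cost of $O(\kappa n^\eta)$ per slot. The line costs
$O(QL\kappa n^\eta)$.
\item[$\bullet$] Line~\ref{st:route} applies a matrix with at most $4L\kappa$ rows
and columns to $2Q$ vectors in each batch. The matrix is the same for all batches,
so the line costs $O(QL\kappa n^\eta)$.
\end{itemize}
The total is $O(TQL\kappa n^\eta)=O(Ln^{3\eta}\kappa^5)=O(Ln^{\eps/2})$ per
batch.\qed
\end{proof}

\subsection{From $\Refresh$ to circuits}\label{sse:circuits}

Let $M\ge W$ be a power of two. A \emph{step} replaces $x\in\{0,1\}^M$ by the bits
\[
x'_u=G_u(x_u,x_{\pi(u)})\enspace,\qquad0\le u<M\enspace.
\]
The $G_u$ are arbitrary public gates. The map $\pi$ is either
$u\mapsto u\oplus2^j$ or $u\mapsto u-2^j\bmod M$, for some $j<\log M$. A
\emph{step key} from $\BS$ to $\BS'$ consists of a switching key from $\BS$ to a
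new secret $\hS_0$, and a refresh key from $\hS_0$ to $\BS'$.

\begin{lemma}\label{le:step}
Given a step key, a step can be applied to an array with error $q/128$ in
$O(Mn^{\eps/2})$ operations. The result has error at most $q/256$.
\end{lemma}

\begin{proof}
We first compute arrays under $\hS_0$ holding $x$ and $(x_{\pi(u)})_u$. If
$2^j\ge n$, then $\pi$ moves whole ciphertexts. Otherwise, each output ciphertext
is obtained from two consecutive input ciphertexts, by a pattern that is the same
throughout the array. In all cases, we apply one map from Lemma~\ref{le:route}, on
at most $2n$ slots, to $M/n\ge K_2$ inputs. This costs $O(M\kappa n^\eta)$.

Adding the first array to twice the second gives an array holding
$x_u+2x_{\pi(u)}\in\ZZ_4$. Its error is at most $3(q/128+2n^3\kappa)\le q/32$.
Each such value determines both bits, so we conclude by
Theorem~\ref{th:refresh}.\qed
\end{proof}

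A \emph{gather} takes $M_1$ bits $x_i$ and a public list of $M_2$ indices $i_k$,
possibly with repetitions. It returns the bits $x_{i_k}$ in the order of the list.

\begin{lemma}\label{le:gather}
A gather reduces to $O(\log^2M)$ steps of length $M=O(M_1+M_2+W)$. Their gates can
be computed with $O(M\log^2M)$ operations.
\end{lemma}

\begin{proof}
Pad the input with zeros to a power of two $M\ge\max(M_1+M_2,W)$. Give the slot of
$x_i$ the label $(i,0)$. Give $M_2$ padding slots, called requests, the labels
$(i_k,k)$ for $k\in[M_2]$. The remaining slots get a label larger than all others.

Sort the labels lexicographically, in the clear, with the bitonic
network~\cite{Bat68}. Each of its $O(\log^2M)$ rounds exchanges some of the pairs
$(u,u\oplus2^j)$, and one step performs the same exchanges on the bits. Now every
$x_i$ is directly followed by the requests for it. For $j=0,\dots,\log M-1$, let
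each request whose distance from its source lies in $[2^j,2^{j+1})$ copy slot
$u-2^j$. By induction on $j$, that slot already contains the right bit. A second
sort, by $k$, brings the requests to the front in the right order. We then discard
the ciphertexts that are not needed.\qed
\end{proof}

\begin{lemma}\label{le:circuit}
A circuit $C$ of depth $d\ge1$ can be evaluated with $O(d)$ gathers and steps. Each
of them takes its input from at most two earlier arrays and has length $O(|C|+W)$.
Their total length is $O(|C|\log(2d)+dW)$.
\end{lemma}

\begin{proof}
The level of a gate is the length of the longest path reaching it. For an interval
$I$ of levels, let $\mathcal G_I$ be the set of gates with level in~$I$. Let
$\mathcal P_I$ be the set of inputs and gates outside $\mathcal G_I$ that feed
$\mathcal G_I$, so that $|\mathcal P_I|\le2|\mathcal G_I|$. We define a procedure
$\Eval(I)$ that turns the values of $\mathcal P_I$ into those of $\mathcal G_I$.

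If $I$ is a single level, gather the two operands of each gate into slots $2k$ and
$2k+1$. Apply one step with $\pi(u)=u\oplus1$, and gather the results. Otherwise,
split $I$ into a lower half $I_0$ and an upper half~$I_1$. Gather
$\mathcal P_{I_0}\subseteq\mathcal P_I$ and call $\Eval(I_0)$. Gather
$\mathcal P_{I_1}\subseteq\mathcal P_I\cup\mathcal G_{I_0}$ and call $\Eval(I_1)$.
Finally, gather the two results into one array.

Apart from its recursive calls, $\Eval(I)$ makes $O(1)$ operations of length
$O(|\mathcal G_I|+W)$. There are $2d-1$ calls, and each gate belongs to
$O(\log(2d))$ of the sets $\mathcal G_I$. One gather before $\Eval([d])$ and one
after it handle the inputs and outputs of~$C$.\qed
\end{proof}

\subsection{The scheme}\label{sse:scheme}

By Lemmas~\ref{le:gather} and~\ref{le:circuit}, a circuit of depth at most $d$ and
size at most $2^n$ uses fewer than $\Lambda$ steps, for some $\Lambda=O(dn^2)$.
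The scheme is as follows.
\begin{itemize}
\item[$\bullet$] \textbf{Key generation.} Sample independent narrow secrets
$\BS^{(0)},\dots,\BS^{(\Lambda)}$. The public key is
$\BZ=\Enc_{\BS^{(0)}}(\mathbf0)$, with $4n\kappa$ columns. The evaluation key
contains a step key from $\BS^{(i-1)}$ to $\BS^{(i)}$ for each $i\in[\Lambda]$, and
a switching key from $\BS^{(i)}$ to $\BS^{(j)}$ for all $i<j$.
\item[$\bullet$] \textbf{Encryption.} Encrypt each block $\bx\in\{0,1\}^n$ as
$\BZ\br+(\mathbf0,\bx\cdot q/4)$, with $\br$ uniform in $\{0,1\}^{4n\kappa}$.
\item[$\bullet$] \textbf{Evaluation.} Follow Lemmas~\ref{le:gather}
and~\ref{le:circuit}, performing the $i$-th step with the $i$-th step key. If an
input of that step is under an older secret, first switch a copy of it to
$\BS^{(i-1)}$, by applying Lemma~\ref{le:route} with the identity map to each
ciphertext. Switch the final array to $\BS^{(\Lambda)}$ in the same way.
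\item[$\bullet$] \textbf{Decryption.} Compute the phases under $\BS^{(0)}$ for a
fresh ciphertext, or under $\BS^{(\Lambda)}$ for an evaluated one. Round them to
multiples of $q/4$.
\end{itemize}

\begin{proof}[of Theorem~\ref{th:main}]
\emph{Correctness.}
Fresh ciphertexts have error at most $4n^2\kappa\le q/256$, and the outputs of
steps have error at most $q/256$. Switching a copy adds at most
$2n^3\kappa\le q/256$. So the input of every step, and the final array, have error
at most $q/128$. Lemma~\ref{le:step} applies throughout, and decryption always
succeeds.

\smallskip\noindent\emph{Cost.}
Switching an array of length $M$, encrypting $M$ bits and decrypting $M$ bits each
amount to applying one matrix, with $O(n\kappa)$ rows and columns, to
$\lceil M/n\rceil$ vectors. After padding to length at least $W$,
Lemma~\ref{le:batch} bounds the cost by $O((M+W)\kappa n^\eta)$. By
Lemmas~\ref{le:step}, \ref{le:gather} and~\ref{le:circuit}, evaluation takes
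\[
O\bigl((|C|\log(2d)+dW)\cdot n^{\eps/2}\cdot\log^2(|C|+W)\bigr)
\]
operations, where we may take $d\le|C|$ to be the actual depth. Since $W=n^c$, this
is within the claimed bound. A ciphertext has $2n\kappa$ bits for $n$ slots. Key
generation produces $O(\Lambda^2)$ keys of polynomial size.

\smallskip\noindent\emph{Security.}
Order the secrets as $\BS^{(0)},\BS^{(1)},\dots,\BS^{(\Lambda)}$, inserting the
internal secrets of the $i$-th step key between $\BS^{(i-1)}$ and $\BS^{(i)}$, in
the order of the list~\eqref{eq:order}. Every published matrix has the form
$\Enc_\BS(\mathbf0)+\BM$, where $\BM$ depends only on secrets that precede~$\BS$.

Go through the secrets from last to first, and replace all matrices encrypted
under the current secret $\BS$ by uniform ones. When $\BS$ is reached, the matrices
under later secrets are already uniform, so $\BS$ no longer occurs in any message.
A reduction can then sample all earlier secrets itself, and use its LWE challenge
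for the matrices $\Enc_\BS(\mathbf0)$. Consecutive hybrids are therefore
indistinguishable. The numbers of hybrids, rows and samples are polynomial in $n$
and~$d$.

In the last hybrid, $\BZ$ is uniform and independent of the evaluation key. The
map $\br\mapsto\BZ\br$ is a universal hash function on binary vectors, because a
nonzero difference of two such vectors has an entry $\pm1$. Its input has
$4n\kappa$ bits and its output has $2n\kappa$ bits. By the leftover hash lemma,
$(\BZ,\BZ\br)$ is within statistical distance $2^{-n\kappa}$ of uniform. Each block
of the challenge ciphertext thus hides its message.\qed
\end{proof}

\subsubsection{Unbounded depth.}
Take all the $\BS^{(i)}$ equal to one secret $\BS$, and publish $\BZ$ and a single
step key from $\BS$ to itself. The correctness and cost analyses are unchanged.
The keys no longer depend on~$d$, and evaluated ciphertexts can be used as inputs
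again. The secrets now form a cycle, so the hybrid argument does not apply. As is
usual for bootstrapping~\cite{Gen09}, one must then \emph{assume} that encryption
remains IND-CPA secure when this step key is public. We do not derive this
circular security assumption from LWE.

\begin{thebibliography}{99}

\bibitem{ANV26} Alman, J., Nogler, J., Vassilevska Williams, V.: Subquadratic time
matrix multiplication data structures beyond the dual exponent, with applications.
arXiv:2612.46974

\bibitem{AV26} Alman, J., Vassilevska Williams, V.: Truly subquadratic 3SUM and
truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783

\bibitem{AP13} Alperin-Sheriff, J., Peikert, C.: Practical bootstrapping in
quasilinear time. In: CRYPTO (2013)

\bibitem{AP14} Alperin-Sheriff, J., Peikert, C.: Faster bootstrapping with
polynomial error. In: CRYPTO (2014)

\bibitem{ABZ26} Amanov, A., van den Berg, M., Zuiddam, J.: Multiplying matrices via
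polynomials: exposition and barriers. arXiv:2610.30054

\bibitem{BCHPS} Bae, Y., Cheon, J.H., Hanrot, G., Park, J.H., Stehl\'e, D.: Fast
homomorphic linear algebra with BLAS. J. Cryptology (2026). arXiv:2503.16080

\bibitem{Bat68} Batcher, K.E.: Sorting networks and their applications. In: AFIPS
Spring Joint Computer Conference (1968)

\bibitem{BGH13} Brakerski, Z., Gentry, C., Halevi, S.: Packed ciphertexts in
LWE-based homomorphic encryption. In: PKC (2013)

\bibitem{BV11} Brakerski, Z., Vaikuntanathan, V.: Efficient fully homomorphic
encryption from (standard) LWE. In: FOCS (2011)

\bibitem{BV14} Brakerski, Z., Vaikuntanathan, V.: Lattice-based FHE as secure as
PKE. In: ITCS (2014)

\bibitem{CGGI16} Chillotti, I., Gama, N., Georgieva, M., Izabach\`ene, M.: Faster
fully homomorphic encryption: bootstrapping in less than 0.1 seconds. In:
ASIACRYPT (2016)

\bibitem{Cop82} Coppersmith, D.: Rapid multiplication of rectangular matrices.
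SIAM J. Comput. (1982)

\bibitem{CW90} Coppersmith, D., Winograd, S.: Matrix multiplication via arithmetic
progressions. J. Symbolic Comput. (1990)

\bibitem{DM15} Ducas, L., Micciancio, D.: FHEW: bootstrapping homomorphic
encryption in less than a second. In: EUROCRYPT (2015)

\bibitem{GINX16} Gama, N., Izabach\`ene, M., Nguyen, P.Q., Xie, X.: Structural
lattice reduction: generalized worst-case to average-case reductions and
homomorphic cryptosystems. In: EUROCRYPT (2016)

\bibitem{Gen09} Gentry, C.: Fully homomorphic encryption using ideal lattices. In:
STOC (2009)

\bibitem{GHS12} Gentry, C., Halevi, S., Smart, N.P.: Fully homomorphic encryption
with polylog overhead. In: EUROCRYPT (2012)

\bibitem{GSW13} Gentry, C., Sahai, A., Waters, B.: Homomorphic encryption from
learning with errors: conceptually-simpler, asymptotically-faster,
attribute-based. In: CRYPTO (2013)

\bibitem{GPL23} Guimar\~aes, A., Pereira, H.V.L., van Leeuwen, B.: Amortized
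bootstrapping revisited: simpler, asymptotically-faster, implemented. In:
ASIACRYPT (2023)

\bibitem{HAO15} Hiromasa, R., Abe, M., Okamoto, T.: Packing messages and optimizing
bootstrapping in GSW-FHE. In: PKC (2015)

\bibitem{LW23} Liu, F.-H., Wang, H.: Batch bootstrapping II: bootstrapping in
polynomial modulus only requires $\widetilde O(1)$ FHE multiplications in
amortization. In: EUROCRYPT (2023)

\bibitem{LZ22} Liu, J., Zhang, L.F.: Privacy-preserving and publicly verifiable
matrix multiplication. IEEE Trans. Services Computing (2022)

\bibitem{LR83} Lotti, G., Romani, F.: On the asymptotic complexity of rectangular
matrix multiplication. Theoret. Comput. Sci. (1983)

\bibitem{MS18} Micciancio, D., Sorrell, J.: Ring packing and amortized FHEW
bootstrapping. In: ICALP (2018)

\bibitem{PRS17} Peikert, C., Regev, O., Stephens-Davidowitz, N.: Pseudorandomness
of Ring-LWE for any ring and modulus. In: STOC (2017)

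\bibitem{PVW08} Peikert, C., Vaikuntanathan, V., Waters, B.: A framework for
efficient and composable oblivious transfer. In: CRYPTO (2008)

\bibitem{Reg09} Regev, O.: On lattices, learning with errors, random linear codes,
and cryptography. J. ACM (2009)

\bibitem{Sch81} Sch\"onhage, A.: Partial and total matrix multiplication. SIAM J.
Comput. (1981)

\bibitem{Uzn26} Uzna\'nski, P.: Rectangular matrix multiplication from polynomial
products. arXiv:2610.10494

\end{thebibliography}
\end{document}
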